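\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gt}{\widetilde{G}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Deg}{Deg}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\d}{\textnormal{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{Pseudorandom couplings of sparse block models\\ above the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

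\begin{abstract}
We ask how many edge edits it takes to hide the communities of a sparse block model from an efficient observer. Consider any block model with positive rates and constant expected degree, at signal-to-noise ratio $1+\epsilon$. We show that $O(\epsilon^2n)$ edits produce a graph whose likelihood ratio against the uniform random graph has bounded norm up to degree $n/\log^3n$. Conversely, a semidefinite program detects and weakly recovers the communities after a number of arbitrary edits of order $\epsilon^2n/\log^2(1/\epsilon)$. Thus, with hardness measured by low-degree polynomials, the breakdown point of efficient community detection has critical exponent $2$ in all of these models. When there are many communities, the optimal coupling distance to the uniform model can remain of order $n$ as $\epsilon\to0$. Adversarial edits therefore open a gap between statistical and low-degree detection above the Kesten--Stigum threshold, where the unedited problem is easy.
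\end{abstract}

\section{Introduction}
A limit theory for graphs with $\Theta(n)$ edges has to say when two random models count as the same. Bollob\'as and Riordan \cite{BR11} proposed to decide this by counting edits. Let $\d_1(G,H)$ be the least number of edge insertions and deletions that make $G$ isomorphic to $H$. Two models are \emph{essentially equivalent} if some coupling of them has $\E\,\d_1=o(n)$. Hirst \cite{Hir19} treated this as an optimal transport problem, whose dual asks for a statistic that is Lipschitz in $\d_1$ and separates the models. In this way he coupled the planted bisection model to the uniform random graph within $O(\sqrt n)$ edits below the Kesten--Stigum threshold. He also pointed out that a linear lower bound above the threshold would give a test that survives adversarial edits.

Duality takes no account of the cost of evaluating the statistic. With many communities this matters, because exhaustive search detects communities in a range where efficient algorithms are believed to fail \cite{DKMZ11,BMNN16}. So there are two transport problems. In the first, the edited graph must have the law of the uniform random graph. In the second, it need only look that way to an efficient observer. This paper is about the second problem.

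Fix $q\ge2$, a probability vector $\pi$ on $[q]$ with positive entries, and a nonconstant symmetric kernel $\kappa:[q]^2\to(0,\infty)$ with $\sum_{s'}\kappa(s,s')\pi_{s'}=1$ for all $s$. To sample from $\P=G(n,c\kappa)$, draw i.i.d.\ labels $\sigma_1,\dots,\sigma_n\sim\pi$ and join $i$ to $j$ with probability $c\kappa(\sigma_i,\sigma_j)/n$, independently over pairs. Let $\Q$ be the uniform model, with edge probability $c/n$. In a suitable orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{q-1}$ of $L^2(\pi)$,
\[ \kappa(s,s')=1+\sum_{a\ge1}\theta_a\phi_a(s)\phi_a(s'),\qquad \theta:=\max_{a\ge1}|\theta_a|\in(0,1). \]
The Kesten--Stigum threshold is $c\theta^2=1$, and we work just above it:
\[ c\theta^2=1+\epsilon . \]
Here $\epsilon>0$ is small and is held fixed as $n\to\infty$. To measure recovery of the labels we use the centred indicator of lying in the same community,
\[ \Theta_{ij}=\frac{\one\{\sigma_i=\sigma_j\}}{\pi_{\sigma_i}}-1=\sum_{a\ge1}\phi_a(\sigma_i)\phi_a(\sigma_j). \]

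Efficient algorithms are known to tolerate $\rho n$ edits for some $\rho=\rho(\epsilon)>0$. This is due to Banks, Mohanty and Raghavendra \cite{BMR21} for detection, to Ding, d'Orsi, Nasser and Steurer \cite{DdNS22} for recovery of two communities, and to Mohanty, Raghavendra and Wu \cite{MRW24} for recovery in general; see also the recent preprint \cite{HHMRS26}. The best explicit rate we know of is $\rho=\epsilon^{O(1/\epsilon)}$, from \cite{DdNS22} (see \cite[Theorem C.1]{DdHS23}).

In the other direction, the standard evidence for hardness is that polynomials of low degree in the edge indicators fail to separate the models \cite{HS17,KWB19}. For symmetric block models below the threshold they fail up to degree $o(n/\log n)$ \cite{BBKMW21}. An adversary can move any of our models below the threshold by diluting $\kappa$ to $(1-\epsilon)\kappa+\epsilon$, at a cost of order $\epsilon n$ edits.

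Our main result is that far fewer edits suffice. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $(\pi,\kappa)$, and $C$ may change from line to line. Constants in $O_\epsilon(\cdot)$ may also depend on $\epsilon$.

\begin{thm}\label{thm:ub}
Let $\epsilon>0$ be sufficiently small and let $(\sigma,G)\sim\P$. There is a graph $\Gt$, computed from $(\sigma,G)$ in randomized polynomial time, such that
\[ |E(G)\triangle E(\Gt)|\le C\epsilon^2n \]
with high probability, and such that all polynomials $f$ of degree at most $n/\log^3n$ in the edge indicators satisfy
\[ |\E f(\Gt)|\le O_\epsilon(1)\sqrt{\E_\Q f^2},\qquad
|\E[\Theta_{12}f(\Gt)]|\le O_\epsilon(n^{-1/2})\sqrt{\E_\Q f^2}. \]
\end{thm}

The number of edges between any two communities changes by only $O(\epsilon^2n)$. Judged by these counts, $\Gt$ is still above the threshold. We also show that an efficient algorithm matches the exponent $2$.

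\begin{thm}\label{thm:lb}
Let $\epsilon>0$ be sufficiently small and set $\rho=\epsilon^2/(C\log^2(1/\epsilon))$, with $C$ sufficiently large.
\begin{enumerate}
\item There is a statistic $f$, given by a semidefinite program and $1$-Lipschitz in $\d_1$, such that with high probability $f=o(n)$ under $\Q$ and $f\ge\rho n$ under $\P$.
\item There is a polynomial-time algorithm with the following property. With high probability under $\P$, on every input $H$ with $|E(G)\triangle E(H)|\le\rho n/(8q)$ it returns $x\in[-1,1]^n$ such that
\[ \frac1{n^2}\sum_{i,j}x_ix_j\Theta_{ij}\ge\frac{\rho}{2q\epsilon}. \]
\end{enumerate}
\end{thm}

The unrestricted transport problem can have a much larger value. The following is a version of the first moment bound in \cite{BMNN16}.

\begin{prop}\label{prop:it}
Let $\pi$ be uniform and $\kappa(s,s')=1+\theta(q\one\{s=s'\}-1)$, where $0<\theta<1/2$ and $q$ is sufficiently large in terms of $\theta$. There is $\rho_0>0$, independent of $\epsilon$, such that some test distinguishes $\P$ from $\Q$ with high probability after any $\rho_0n$ edits. In particular, every coupling of $\P$ and $\Q$ has $\E\,\d_1\ge(\rho_0-o(1))n$.
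\end{prop}

For these models and any budget between $C\epsilon^2n$ and $\rho_0n$, robust detection is possible, but low-degree polynomials do not separate the edited model from $\Q$. Theorem \ref{thm:ub} is unconditional as a statement about polynomials. For general efficient algorithms it is evidence of hardness, and we do not claim more.

Robustness is known to create computational gaps in Gaussian estimation \cite{DKS17}, and Moitra, Perry and Wein \cite{MPW16} used local edits to move the statistical threshold for two communities. The difficulty in our setting is that the edits depend on the graph at distance of order $1/\epsilon$. The edges of $\Gt$ are then not independent given the labels, so the usual product formula for the low-degree norm is unavailable. We bound this norm by a second moment restricted to labellings of small overlap, in the spirit of the Franz--Parisi criterion \cite{BEH+22}. Theorem \ref{thm:lb} uses the Bethe Hessian of \cite{SKZ14}. We count its negative eigenvalues as in \cite{FM17,MRW24}, and the use of non-backtracking walks to build test vectors is also taken from \cite{MRW24}. For recovery from this matrix without edits, see \cite{DM26}.

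\section{Preliminaries}
\subsection{Low-degree tests}
Under the uniform model with edge probability $p$, the functions
\[ \chi^p_S=\prod_{e\in S}\frac{A_e-p}{\sqrt{p(1-p)}} \]
form an orthonormal basis. Here $S$ ranges over sets of pairs of vertices and $A_e$ is the indicator of the edge $e$. Those with $|S|\le D$ span the polynomials of degree at most $D$. If the edges are independent with probabilities $p(1+B_e)$, then
\begin{equation}\label{eq:char}
\E\chi^p_S=\Big(\frac p{1-p}\Big)^{|S|/2}\prod_{e\in S}B_e .
\end{equation}
From now on $D=\lfloor n/\log^3n\rfloor$.

In \cite{Hir19}, a statistic is turned into a test by showing that its mean moves by many standard deviations. Applying Theorem \ref{thm:ub} to $f-\E_\Q f$ rules this out for polynomials.

\begin{cor}
Every polynomial $f$ of degree at most $D$ satisfies
\[ |\E f(\Gt)-\E_\Q f|\le O_\epsilon(1)\sqrt{\var_\Q f}. \]
\end{cor}

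\subsection{Stochastic block models}
Let $\Tc$ be a Galton--Watson tree with root $o$ and Poisson$(d)$ offspring, and write $|u|$ for the depth of $u$. Label $o$ from $\pi$ and pass labels down the tree with transition matrix $\kappa(s,s')\pi_{s'}$. This chain is reversible. Hence, given the unlabelled tree $\Tc$, the law of the labels does not depend on the root, and for $a,b\ge1$
\begin{equation}\label{eq:two}
\E[\phi_a(\sigma_u)\phi_b(\sigma_v)\mid\Tc]=\one\{a=b\}\,\theta_a^{\dist(u,v)}.
\end{equation}
The labelled tree is the local limit of $G(n,d\kappa)$. That is, take a function of the labelled ball of fixed radius, bounded by a polynomial in the size of the ball. Its average over the vertices converges in probability to its expectation at $o$.

We use two more standard facts, with $d$ in a compact subset of $(1,\infty)$. Let $\Tc^{(l)}$ be a path $o=v_0,\dots,v_l$ with independent copies $\Tc_0,\dots,\Tc_l$ of $\Tc$ rooted at its vertices. Since the offspring law is Poisson,
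\begin{equation}\label{eq:spine}
\E\sum_{|u|=l}\Psi(\Tc,u)=d^{\,l}\,\E\,\Psi(\Tc^{(l)},v_l)\qquad(\Psi\ge0).
\end{equation}
Next, let $d^jW_j$ be the size of generation $j$. Then $\E W_j=1$ and
\begin{equation}\label{eq:W}
\sup_j\E e^{W_j/C}\le C.
\end{equation}
Indeed, $L_j(\lambda)=\log\E e^{\lambda W_j}$ obeys $L_{j+1}(\lambda)=d(e^{L_j(\lambda/d)}-1)$, and induction gives $L_j(\lambda)\le\lambda+4\lambda^2/(d-1)$ for small $\lambda\ge0$.

For a function $\Phi$ of the labels on a path, let $\osc_i\Phi$ be the largest change caused by altering the $i$th label alone.

\begin{lem}\label{lem:markov}
Any two functions of the labels on $v_0,\dots,v_l$ satisfy
\[ |\cov(\Phi,\Phi')|\le C\sum_{i,j}\theta^{|i-j|}\osc_i\Phi\,\osc_j\Phi' . \]
\end{lem}

\begin{proof}
After $j$ steps, chains started from two states are within $C\theta^j$ in total variation. By Griffeath's maximal coupling \cite{Gri75}, their whole trajectories can be coupled so that, for each $j$, they differ at step $j$ with probability at most $C\theta^j$. Reveal the labels in order. The $m$th martingale increment of $\Phi$ is then at most $C\sum_{i\ge m}\theta^{i-m}\osc_i\Phi$ in absolute value. Multiply by the corresponding bound for $\Phi'$ and sum over $m$.
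\end{proof}

For the algorithm we need the spectrum of the non-backtracking matrix. Put $\mu_0=c$ and $\mu_a=c\theta_a$.

\begin{thm}[Theorems 3 and 4 from \cite{BLM18}]\label{thm:blm}
Under $\P$, with high probability, the non-backtracking matrix has one eigenvalue $\mu_a+o(1)$ for each $a\ge0$ with $\mu_a^2>c$, and its other eigenvalues have modulus at most $\sqrt c+o(1)$. Under $\Q$ the same holds with the index $a=0$ alone.
\end{thm}

\section{Proofs}
The plan for Theorem \ref{thm:ub} is as follows. Split $G$ into a graph $G_0$ just below the threshold and $O(\epsilon n)$ further edges. From $G_0$ and $\sigma$ we compute a number $y_i$ which has size about $\sqrt\epsilon$, but has almost the same correlation with distant labels as $\phi(\sigma_i)$. On the further edges we replace the signal $\phi(\sigma_i)\phi(\sigma_j)$ by $\phi(\sigma_i)\phi(\sigma_j)-y_iy_j$, which costs $O(\epsilon\cdot\epsilon n)$ edits. The new signal is a difference of squares. Its factor $\phi-y$ is almost uncorrelated with distant labels, so $G_0$ cannot amplify it.

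\subsection{The coupling}
There are three parameters. We will choose $\alpha\ge1$ large and then $\gamma\in(0,1)$ small, both in terms of $(\pi,\kappa)$ only. We then take $\epsilon$ small, and finally $\Delta$ large in terms of $\epsilon$. Until $\alpha$ and $\gamma$ are fixed, $C$ does not depend on them. Put
\[ k=\lfloor\gamma/\epsilon\rfloor,\quad c_0=\frac{1-\epsilon}{\theta^2},\quad p_0=\frac{c_0}n,\quad p_1=\frac{c/n-p_0}{1-p_0},\quad w_i=\frac{p_i}{1-p_i}. \]
Thus $w_1\le C\epsilon/n$, and the union of independent uniform graphs with edge probabilities $p_0$ and $p_1$ has law $\Q$.

Call an index $a\ge1$ \emph{critical} if $|\theta_a|=\theta$. Call a vertex $v$ of a graph \emph{good} if all vertices at distance less than $k$ from $v$ have degree at most $\Delta$, and the edges meeting these vertices form a tree $T_v$. We refer to these vertices as the \emph{interior} of $T_v$. Let $F(x)=h_0\tanh(x/h_0)$, where $h_0>0$ and $4qh_0^2=\min\kappa$. For $v$ good and $a$ critical, define
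\[ x_v^a=\frac1{k(c_0\theta_a)^k}\sum_{\dist(u,v)=k}\phi_a(\sigma_u),\qquad y_v^a=F(x_v^a)-\overline F^a(T_v), \]
where $\overline F^a(T_v)$ is the mean of $F(x^a_v)$ when $T_v$ is labelled afresh by the Markov chain. In all other cases $y_v^a=0$. On a tree, we define $x_v^a$ by the same formula whether or not $v$ is good.

Given $(\sigma,G)$, form $G_0$ by keeping each edge with probability $c_0/c$. Compute the $y_i^a$ in $G_0$ and set
\[ B_{ij}=\sum_{a\ge1}\theta_a\big(\phi_a(\sigma_i)\phi_a(\sigma_j)-y_i^ay_j^a\big). \]
Since $|y_i^a|\le2h_0$, we have $-1\le B_{ij}\le C$. Given $(\sigma,G_0)$, let $G_1$ have independent edges with probabilities $p_1(1+B_{ij})$, and define
\[ \Gt=G_0\cup G_1 . \]
Given $(\sigma,G_0)$, the pairs outside $G_0$ are edges of $G$ independently, with probabilities $p_1\kappa(\sigma_i,\sigma_j)+O(n^{-2})$. Couple them optimally to $G_1$, pair by pair. This takes polynomial time, as $\overline F$ is a finite table that does not depend on $n$. Conditionally on $(\sigma,G_0)$, the number of edits is a sum of independent indicators with mean at most
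\begin{equation}\label{eq:cost}
p_1\sum_{i<j}\sum_a|y_i^ay_j^a|+O(1)\le C\epsilon\sum_{i,a}(y_i^a)^2+O(1).
\end{equation}

\subsection{Correlations on the tree}
In this subsection $d=c_0$. A \emph{feature of index $a$} is one of the following functions $\psi_v$ of a vertex, each of which comes with a \emph{profile} $\beta_0,\dots,\beta_k$:
\begin{align*}
\psi_v&=\phi_a(\sigma_v)\quad(a\ge1), & \beta_l&=1;\\
\psi_v&=y_v^a\quad(a\text{ critical}), & \beta_l&=\frac1k\sum_{i=0}^l(1-\epsilon)^{-i}.
\end{align*}
In both cases $\E[\psi_v\mid\Tc]=0$, the profile is nondecreasing, and $\beta_k=1+O(\gamma+1/k)$.

\begin{lem}\label{lem:tree}
We have $\E(y_o^a)^2\le C/k$. If $\Delta$ is sufficiently large, then every feature $\psi$ of index $a$ and every $b\ge1$ satisfy
\begin{align}
\E\sum_{|u|=l}\E[\psi_o\psi_u\mid\Tc]^2&\le C&&(l\le2k),\label{eq:short}\\
\E\sum_{|u|=l}\Big(\E[\psi_o\phi_b(\sigma_u)\mid\Tc]-\one\{a=b\}\theta_a^l\beta_l\Big)^2&\le\frac Ck&&(l\le k).\label{eq:resp}
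\end{align}
\end{lem}

\begin{proof}
For $\psi_v=\phi_a(\sigma_v)$ this follows from \eqref{eq:two}. So fix a critical $a$ and write $x_v=x_v^a$ and $\mu=c_0\theta_a$. Note that $|\mu|^{-i}\le C\theta^i$ for $i\le2k$. Let $M_j=\mu^{-j}\sum_{|u|=j}\phi_a(\sigma_u)$, with $M_j=0$ for $j<0$. Then $\E[M_j\mid\Tc,\sigma_o]=\phi_a(\sigma_o)W_j$. Grouping pairs of vertices by their last common ancestor $w$, we get from \eqref{eq:two}
\[ \E[M_j^2\mid\Tc]\le\sum_{i=0}^j(1-\epsilon)^{-i}c_0^{-i}\sum_{|w|=i}W_{j-i}(w)^2, \]
where $W_{j-i}(w)$ refers to the subtree below $w$. For $j\le k$, each of the $j+1$ terms has $L^4$ norm at most $C$, by \eqref{eq:W} and Minkowski's inequality applied conditionally on generation $i$. In particular $\E(y_o^a)^2\le\E x_o^2=k^{-2}\E M_k^2\le C/k$.

By \eqref{eq:spine} we may now work on $\Tc^{(l)}$. There $x_{v_0}=\sum_iX_i$ and $x_{v_l}=\sum_iX_i'$, where
\[ X_i=k^{-1}\mu^{-i}M_{k-i}(\Tc_i),\qquad X_i'=k^{-1}\mu^{-(l-i)}M_{k-l+i}(\Tc_i). \]
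Write $\E_*$ for expectation given the tree and the labels on the path. Under $\E_*$ the pairs $(X_i,X_i')$ are independent, and the law of the $i$th pair depends on no path label except that of $v_i$. By the bounds above there are $Z_i\ge1$, depending only on the unlabelled tree $\Tc_i$, with $\E Z_i^4\le C$ and
\[ |\E_*X_i|\le\theta^iZ_i/k,\qquad \E_*X_i^2\le\theta^{2i}Z_i/k \]
for all choices of the path labels. The same holds for $X_i'$ with $l-i$ in the exponents.

Let $\Phi=\E_*F(x_{v_0})$, $\Phi'=\E_*F(x_{v_l})$ and $\Phi''=\E_*[F(x_{v_0})-x_{v_0}]$. Expand $F$ to second order around $x_{v_0}-X_i$, or around $x_{v_l}-X_i'$. Since $|F'|\le1$, $|F''|\le C$ and $|F'(x)-1|\le C|x|$, we get
\begin{gather*}
\osc_i\Phi\le C\theta^iZ_i/k,\qquad \osc_i\Phi'\le C\theta^{l-i}Z_i/k,\\
\osc_i\Phi''\le\frac{C\theta^iZ_i}k\Big(\theta^i+k^{-1/2}\sum_j\theta^jZ_j\Big).
\end{gather*}
All covariances below are conditional on the tree. Put $\bar Z=k^{-1}\sum_{i\le l}Z_i$, so that $\E\bar Z^4\le C$. Lemma \ref{lem:markov} gives $|\cov(\Phi,\Phi')|\le C\theta^l\bar Z^2$. Under $\E_*$, reveal the pairs $(X_i,X_i')$ in turn. As $F$ is $1$-Lipschitz, the $i$th martingale increments of $F(x_{v_0})$ and $F(x_{v_l})$ have second moments at most $\E_*X_i^2$ and $\E_*X_i'^2$. So their covariance under $\E_*$ is at most $\theta^l\bar Z$ in absolute value. Altogether
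\[ |\cov(F(x_{v_0}),F(x_{v_l}))|\le C\theta^l(\bar Z+\bar Z^2). \]
Goodness depends only on the tree, so it multiplies this covariance by $0$ or $1$. Since $c_0^l\theta^{2l}\le1$, we obtain \eqref{eq:short}.

For $l\le k$, equation \eqref{eq:two} gives exactly
\[ \cov(x_{v_0},\phi_b(\sigma_{v_l}))=\one\{a=b\}\,\theta_a^l\cdot\frac1k\sum_{i=0}^l(1-\epsilon)^{-i}W_{k-i}(\Tc_i). \]
The last factor has mean $\beta_l$ and variance $O(1/k)$. Replacing $x_{v_0}$ by $F(x_{v_0})$ changes the covariance by $\cov(\Phi'',\phi_b(\sigma_{v_l}))$. By Lemma \ref{lem:markov} this is at most $C\sum_i\theta^{l-i}\osc_i\Phi''$ in absolute value, and so has $L^2$ norm $O(\theta^lk^{-1/2})$. This proves \eqref{eq:resp} for $\Delta=\infty$. Dominated convergence gives it for large finite $\Delta$.
\end{proof}

\subsection{Two labellings of one graph}
Fix labellings $\sigma,\tau\in[q]^n$, and call $s_i=(\sigma_i,\tau_i)$ the \emph{type} of $i$. Their \emph{overlap} is the function $r:[q]^2\to\R$ for which type $s$ has frequency
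\[ \pi_r(s)=(1+r(s))\,(\pi\otimes\pi)(s). \]
Norms and inner products of functions on $[q]^2$ are those of $L^2(\pi\otimes\pi)$. Write $\phi_{ab}=\phi_a\otimes\phi_b$ and $\omega_{ab}=c_0\theta_a\theta_b$. Define the operator $\Lambda$ by $\Lambda\phi_{ab}=\omega_{ab}\phi_{ab}$ for $a,b\ge1$, and $\Lambda\phi_{ab}=0$ if $a=0$ or $b=0$. Then $\|\Lambda\|=1-\epsilon$, and
\[ \|r\|_*^2:=\langle r,(I-\Lambda)r\rangle\ge\epsilon\|r\|^2 . \]
For $e=ij$ put $K_e=\kappa(\sigma_i,\sigma_j)-1$ and $K_e'=\kappa(\tau_i,\tau_j)-1$. Let $G^{\sigma,\tau}$ have independent edges with probabilities
\[ \frac{p_0(1+K_e)(1+K'_e)}{1+w_0K_eK'_e}=\frac{\kappa_2(s_i,s_j)}n+O(n^{-2}),\qquad\kappa_2=c_0\,\kappa\otimes\kappa . \]

For features $\psi,\psi'$ of indices $a,b$, consider
\[ S=\sum_{i=1}^ng_i,\qquad g_i=\psi_i(G^{\sigma,\tau},\sigma)\,\psi_i'(G^{\sigma,\tau},\tau). \]
Moments of $S$ are taken over $G^{\sigma,\tau}$, with $\sigma$ and $\tau$ fixed. In the rest of this subsection we assume that $\|r\|\le r_0$, where $r_0>0$ is sufficiently small in terms of $\epsilon$ and $\Delta$, and that $n$ is large.

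\begin{lem}\label{lem:mean}
We have $\var S\le Ckn$ and
\[ |\E S-n\nu\langle r,\phi_{ab}\rangle|\le Cn\big(\sqrt k+(k\epsilon)^{-1/2}\big)\|r\|_*+O_\epsilon(1), \]
where $\nu$ does not depend on $r$ and $|\nu|\le C$. If $\omega_{ab}=1-\epsilon$, then $\nu=1+O(\gamma+1/k)$.
\end{lem}

\begin{proof}
If both features are of the first kind, then $S=n\langle r,\phi_{ab}\rangle$. Otherwise $g_i=0$ unless $i$ is good. Then $S=\sum_Tg(T)N_T$, where $T$ runs over a finite set of rooted typed trees and $N_T$ counts the good $i$ with $T_i\cong T$. A given copy of $T$ equals $T_i$ exactly when its edges are present and all other pairs meeting its interior $T^\circ$ are absent. Hence $\E N_T=nP_r(T)+O_\epsilon(1)$, where
\[ P_r(T)=\frac1{|\mathrm{Aut}\,T|}\prod_{v\in T}\pi_r(s_v)\prod_{uv\in E(T)}\kappa_2(s_u,s_v)\prod_{v\in T^\circ}e^{-\sum_s\kappa_2(s_v,s)\pi_r(s)} . \]
At $r=0$ these are the probabilities for $\Tc$ with two conditionally independent labellings. Write $\E_0$ for this law, and define functions $J_l$ on $[q]^2$ by
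\[ \langle J_l,h\rangle=\E_0\Big[g_o\sum_{|u|=l}h(s_u)\Big]\quad\text{for all }h,\qquad J=\sum_{l<k}J_l. \]
For $h=\phi_{a'b'}$, the expectation given $\Tc$ factors over the two labellings. It vanishes if $a'=0$ or $b'=0$. So the integral operator of $\kappa_2$ acts on $J_l$ as $\Lambda$ does. By \eqref{eq:resp} and Cauchy--Schwarz,
\begin{equation}\label{eq:J}
J_l=\omega_{ab}^l\,\beta_l\beta_l'\,\phi_{ab}+e_l,\qquad\|e_l\|\le Ck^{-1/2}\qquad(l\le k).
\end{equation}

The function $r\mapsto\sum_Tg(T)P_r(T)$ is smooth and vanishes at $0$. Differentiating the formula for $P_r$, its gradient at $0$ is
\[ J+J_k-\Lambda J=\nu\phi_{ab}+(I-\Lambda)\sum_{l<k}e_l+e_k,\qquad
\nu=\sum_{l=0}^k\omega_{ab}^l(\beta_l\beta_l'-\beta_{l-1}\beta_{l-1}'), \]
with $\beta_{-1}=\beta'_{-1}=0$. The increments of $\beta_l\beta_l'$ are nonnegative and sum to $1+O(\gamma+1/k)$. This gives both claims about $\nu$. The inner products of the two error terms with $r$ are at most $C\sqrt k\|r\|_*$ and $C(k\epsilon)^{-1/2}\|r\|_*$. The Taylor remainder $O_\epsilon(\|r\|^2)$ is at most $\|r\|_*$ when $r_0$ is small. This proves the bound on $\E S$.

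For the variance, split $\sum_{i,j}g_ig_j$ according to whether $T_i$ and $T_j$ share a vertex. If they do, their union is connected and of bounded size. Unions containing a cycle contribute $O_\epsilon(1)$ in expectation. The others contribute $n$ times a continuous function of $r$, plus $O_\epsilon(1)$. At $r=0$ this function equals $\E_0\sum_{|u|\le2k}g_og_u$, which is at most $Ck$ by \eqref{eq:short} and Cauchy--Schwarz.

The expected number of ordered pairs of vertex-disjoint occurrences of $T$ and $T'$ is $\E N_T\,\E N_{T'}$ multiplied by
\[ 1+\frac1n\sum_{u\in T^\circ,\,v\in T'^\circ}\kappa_2(s_u,s_v)-\frac1n\sum_{u\in T,\,v\in T'}\frac{\one\{s_u=s_v\}}{\pi_r(s_u)}+O_\epsilon(n^{-2}). \]
The first sum accounts for pairs that both occurrences require to be absent. The second accounts for choosing disjoint vertex sets. Therefore $\var S=nV(r)+O_\epsilon(1)$, with $V$ continuous and
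\[ V(0)\le Ck+\langle J,\Lambda J\rangle-\|J+J_k\|^2\le Ck+2\|J\|\|J_k\|. \]
By \eqref{eq:J}, $\|J\|\le Ck$ and $\|J_k\|\le C$. Decreasing $r_0$ finishes the proof.
\end{proof}

We also need high moments of $S$ on the scale of its true variance. The Lipschitz constant of $S$ is very large in terms of $\epsilon$, so we arrange for it to enter only in lower order terms.

\begin{lem}\label{lem:conc}
For $1\le m\le D$ we have $\E(S-\E S)^{2m}\le(Ckmn)^m$.
\end{lem}

\begin{proof}
We may assume that $g_i=0$ unless $i$ is good. Write $\partial_eS(G)=S(G+e)-S(G-e)$. If $\partial_eg_i\ne0$, then in one of the two graphs $i$ is good and $e$ meets the interior of $T_i$. So $i$ is joined to an end of $e$ by a path of length less than $k$ whose vertices have degree at most $\Delta$. It follows that $|\partial_eS|\le L$ for some $L=O_\epsilon(1)$.

Order the pairs $e$, let $p_e$ be the edge probabilities, and let $a_e$ be the expectation of $\partial_eS$ given the pairs before $e$. Then $S-\E S=\sum_ea_e(A_e-p_e)$, and $\Gamma=\sum_ep_e(1-p_e)a_e^2$ has mean $\var S$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
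\begin{equation}\label{eq:mart}
\E\exp\big(\lambda(S-\E S)-\lambda^2\Gamma\big)\le1\qquad(|\lambda|\le1/L).
\end{equation}

We claim that $|\partial_{e'}\Gamma|=O_\epsilon(1)$ for every $e'$. Let $G'$ be an independent sample, and let $G_e$ consist of the edges of $G$ before $e$ and the edges of $G'$ after $e$. Then $|\partial_{e'}a_e|\le\E_{G'}|\partial_{e'}\partial_eS(G_e)|$. Suppose that this second difference is nonzero. By the first paragraph, an end of $e'$ is joined to an end of $e$ by a path in $G_e$ of length less than $2k$ whose vertices have degree at most $\Delta+1$ in $G_e$. Each step of this path uses one of the first $\Delta+1$ edges of $G$, or one of the last $\Delta+1$ edges of $G'$, at the current vertex. So $e$ meets a set of $O_\epsilon(1)$ vertices determined by $G$, $G'$ and $e'$. There are $O_\epsilon(n)$ such pairs $e$, and $p_e=O(1/n)$. The claim follows.

Applying \eqref{eq:mart} to $\Gamma$ in place of $S$ now gives $\log\E e^{\lambda(\Gamma-\E\Gamma)}=O_\epsilon(\lambda^2n)$ for small $\lambda$. By Cauchy--Schwarz and \eqref{eq:mart},
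\[ \log\E e^{\lambda(S-\E S)}\le\tfrac12\log\E e^{4\lambda^2\Gamma}\le2\lambda^2\var S+O_\epsilon(\lambda^4n)\le C\lambda^2kn \]
whenever $|\lambda|$ is below a positive constant depending on $\epsilon$. As $D=o(n)$, we may take $\lambda=\pm\sqrt{m/(kn)}$. Now use $x^{2m}\le(2m/|\lambda|)^{2m}e^{|\lambda x|}$.
\end{proof}

The difference of squares enters here. Let $z_i\in\R^{2(q-1)}$ have coordinates
\[ \alpha\big(\phi_a(\sigma_i)-y_i^a\big),\qquad\alpha^{-1}\big(\phi_a(\sigma_i)+y_i^a\big)\qquad(a\ge1). \]
Then $B_{ij}=z_i^\top\mathsf Bz_j$ for a fixed symmetric matrix $\mathsf B$ of operator norm $\theta/2$. Let primes denote the same quantities computed from $\tau$, and put $Y=\sum_iz_iz_i'^\top$. With $\|Y\|$ the Frobenius norm,
\begin{equation}\label{eq:BB}
\Big|\sum_{i,j}B_{ij}B'_{ij}\Big|=|\mathrm{tr}(\mathsf BY\mathsf BY^\top)|\le\|Y\|^2 .
\end{equation}

\begin{cor}\label{cor:Y}
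Let $\eta=C(\alpha^{-4}+\alpha^4(\gamma+1/k))$. On the graph $G^{\sigma,\tau}$,
\[ \epsilon\|\E Y\|^2\le\eta n^2\|r\|_*^2+O_\epsilon(1),\qquad
\E\|Y-\E Y\|^{2m}\le\Big(\frac{\eta mn}\epsilon\Big)^m\quad(1\le m\le D). \]
\end{cor}

\begin{proof}
An entry of $Y$ is $\alpha^2$, $1$ or $\alpha^{-2}$ times a signed sum of at most four statistics $S$ with the same indices $a,b$. The second bound follows from Lemma \ref{lem:conc}, Minkowski's inequality and $k\le\gamma/\epsilon$.

For the first, the error terms of Lemma \ref{lem:mean} contribute at most $C\alpha^4(\gamma+1/k)n^2\|r\|_*^2+O_\epsilon(1)$. For the main terms use $\langle r,\phi_{ab}\rangle^2\le\|r\|_*^2/(1-\omega_{ab})$. If $\omega_{ab}\ne1-\epsilon$, then $1-\omega_{ab}\ge1/C$. The contribution is then at most $C\alpha^4\epsilon n^2\|r\|_*^2$, and $\epsilon\le\gamma$. If $\omega_{ab}=1-\epsilon$, then $a$ and $b$ are critical, and all four statistics are present with $\nu=1+O(\gamma+1/k)$. The leading $1$'s cancel whenever a factor $\phi-y$ occurs. The only remaining entry carries the factor $\alpha^{-2}$.
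\end{proof}

\subsection{The low-degree bound}
\begin{proof}[Proof of Theorem \ref{thm:ub}]
Let $C_1$ be such that $w_1\le C_1\epsilon/n$. Fix $\alpha$, and then $\gamma$, so that $C_1\eta\le1/8$ for all small $\epsilon$. By local convergence and Lemma \ref{lem:tree}, the right side of \eqref{eq:cost} is at most $C\epsilon n/k\le C\epsilon^2n$ with high probability. Chebyshev's inequality gives the bound on the number of edits.

\emph{Reduction to two copies.} If $f$ has degree at most $D$, then $f(G_0\cup G_1)$ has degree at most $D$ in each of $G_0$ and $G_1$. By Cauchy--Schwarz, any function $\Psi$ of $\sigma$ satisfies $\E[\Psi f(\Gt)]^2\le N(\Psi)\,\E_\Q f^2$, where
\[ N(\Psi)=\sum_{|S_0|,|S_1|\le D}\E\big[\Psi\,\chi_{S_0}^{p_0}(G_0)\,\chi_{S_1}^{p_1}(G_1)\big]^2 . \]
By symmetry among the vertices, it suffices to show that
\[ N:=N(1)+\frac1n\sum_{i,j}N(\Theta_{ij})=O_\epsilon(1). \]
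Let $(\tau,G_0')$ be an independent copy of $(\sigma,G_0)$, and mark quantities computed from it by primes. Write $\chi=\chi^{p_0}$ and define
\[ U=\Big(1+\frac1n\sum_{i,j}\Theta_{ij}\Theta_{ij}'\Big)\sum_{m\le D}\frac1{m!}\Big(\frac{w_1}2\sum_{i,j}B_{ij}B_{ij}'\Big)^m,\qquad
u_\ell=\E\Big[U\sum_{|S_0|=\ell}\chi_{S_0}\chi_{S_0}'\Big]. \]
On expanding, $U$ is a combination of $n^{O(D)}$ terms $\Psi(\sigma,G_0)\Psi(\tau,G_0')$ with coefficients in $[0,1]$. Each $\Psi$ is a product of at most $D$ factors $B_{ij}$ and at most one factor $\Theta_{ij}$. So $u_\ell$ is a sum of squares. Integrate out $G_1$ in $N$ using \eqref{eq:char}, and note that a set $S_1$ of size $m$ arises from $2^mm!$ sequences of ordered pairs. Every square in $N$ then appears in some $u_\ell$ with $\ell\le D$. Hence
\begin{equation}\label{eq:N}
N\le\sum_{\ell\le D'}u_\ell,\qquad D'=\lfloor n/\log^{3/2}n\rfloor .
\end{equation}

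\emph{Removing large overlaps.} Let $r$ be the overlap of $\sigma$ and $\tau$, and let $\Ec=\{\|r\|\le r_0\}$. The complement of $\Ec$ has probability exponentially small in $n$. For $\ell\le D'$, the random variable defining $u_\ell$ is bounded by $n^{O(D')}=e^{o(n)}$. So inserting $\one_\Ec$ changes the sum in \eqref{eq:N} by $o(1)$. After this insertion, $u_\ell$ becomes the coefficient of $\zeta^\ell$ in the polynomial
\[ \mathcal U(\zeta)=\E\Big[\one_\Ec\,U\prod_e(1+\zeta\chi_e\chi_e')\Big]. \]
We record two estimates. If $r_0$ is small, Stirling's formula shows that each possible value $r$ with $\|r\|\le r_0$ has probability at most
\begin{equation}\label{eq:stir}
Cn^{-(q^2-1)/2}\exp\big(-(1-\epsilon/4)\,n\|r\|^2/2\big).
\end{equation}
Also, \eqref{eq:char} gives, for complex $|\zeta|\le2$,
\begin{equation}\label{eq:mass}
\begin{split}
\mathcal Z_\zeta&:=\E\Big[\prod_e(1+\zeta\chi_e\chi_e')\Bigm|\sigma,\tau\Big]=\prod_e(1+\zeta w_0K_eK_e')\\
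&\phantom{:}=\exp\big(\zeta n\langle r,\Lambda r\rangle/2+O(1)\big).
\end{split}
\end{equation}

\emph{Removing the degree cutoff.} We claim that $|\mathcal U(\zeta)|\le n^{O_\epsilon(D)}$ on the circle $|\zeta|=1+\epsilon/2$. Fix $\sigma,\tau$ and one term $\Psi\Psi'$ of $U$. It involves the values $y_i$ and $y_i'$ at no more than $2D$ vertices. Each value is found by a breadth-first search, abandoned on meeting a degree above $\Delta$. So $\Psi\Psi'$ is determined by adaptively revealing $(A_e,A_e')$ for a set $\mathcal S$ of at most $O_\epsilon(Dn)$ pairs $e$. The unrevealed pairs keep their product law, and therefore
\[ \E\Big[\Psi\Psi'\prod_e(1+\zeta\chi_e\chi_e')\Bigm|\sigma,\tau\Big]
=\mathcal Z_\zeta\;\E\Big[\Psi\Psi'\prod_{e\in\mathcal S}\frac{1+\zeta\chi_e\chi_e'}{1+\zeta w_0K_eK_e'}\Bigm|\sigma,\tau\Big]. \]
Given the labels, $\E|\chi_e\chi_e'|=O(1/n)$. So each ratio has expected modulus at most $1+C/n$, conditionally on what was revealed before it. The last expectation thus has modulus at most $e^{O_\epsilon(D)}$. On our circle $|\mathcal Z_\zeta|\le C\exp((1-\epsilon/2)n\|r\|^2/2)$, so \eqref{eq:stir} gives $\E[\one_\Ec|\mathcal Z_\zeta|]=O_\epsilon(1)$. This proves the claim.

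By Cauchy's estimate, the coefficients of $\mathcal U$ beyond degree $D'$ have total modulus at most $n^{O_\epsilon(D)}(1+\epsilon/2)^{-D'}$. This is $o(1)$ because $D\log n=o(D')$. We conclude that
\[ N\le\mathcal U(1)+o(1). \]

\emph{The value at $\zeta=1$.} The factor $1+\chi_e\chi_e'$ equals $1/p_0$ if $A_e=A_e'=1$, equals $1/(1-p_0)$ if $A_e=A_e'=0$, and vanishes otherwise. Hence
\[ \mathcal U(1)=\E_{\sigma,\tau}\big[\one_\Ec\,\mathcal Z_1\,\E^{\sigma,\tau}U\big], \]
where under $\E^{\sigma,\tau}$ both graphs equal $G^{\sigma,\tau}$. The first factor of $U$ is $1+n\sum_{a,b\ge1}\langle r,\phi_{ab}\rangle^2\le1+n\|r\|^2$. By \eqref{eq:BB}, the second has modulus at most
\[ \exp\big(w_1\|\E^{\sigma,\tau}Y\|^2\big)\sum_{m\le D}\frac{w_1^m}{m!}\|Y-\E^{\sigma,\tau}Y\|^{2m}. \]
We have $\sum_m(m/8)^m/m!\le2$. So on $\Ec$, Corollary \ref{cor:Y} and $C_1\eta\le1/8$ give
\[ |\E^{\sigma,\tau}U|\le O_\epsilon(1)\,(1+n\|r\|^2)\exp(n\|r\|_*^2/8). \]
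Combine this with \eqref{eq:stir} and \eqref{eq:mass}. The total exponent is
\[ -\frac n2\|r\|_*^2+\frac{\epsilon n}8\|r\|^2+\frac n8\|r\|_*^2\le-\frac{\epsilon n}4\|r\|^2 . \]
The overlap ranges over a translate of a lattice of dimension $q^2-1$ and spacing of order $1/n$. Therefore
\[ \mathcal U(1)\le O_\epsilon(1)\,n^{-(q^2-1)/2}\sum_r(1+n\|r\|^2)e^{-\epsilon n\|r\|^2/4}=O_\epsilon(1).\qedhere \]
\end{proof}

\subsection{Lipschitz statistics}
We turn to the dual side. The Bethe Hessian of $G$ is
\[ \mathsf H(t)=I-tA+t^2(\Deg-I), \]
where $A$ is the adjacency matrix and $\Deg$ is the diagonal matrix of degrees. One edit changes its quadratic form on $[-1,1]^n$ by $O(1)$. The task is to find a negative direction whose entries are all nearly of typical size.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Order the indices so that $1$ is critical, and choose $t$ with the sign of $\theta_1$ and $ct^2=1-\epsilon/2$. Write $\mathsf H=\mathsf H(t)$. Let $\Ac=\{a\ge0:t\mu_a>1\}$. Put $b_a=(1-t^2)(t\mu_a-1)$ for $a\in\Ac$, and $b_a=0$ otherwise. For small $\epsilon$ we have $b_1\ge\epsilon/C$, and $b_a\le\epsilon$ for all $a\ge1$. We also write $\phi_a$ for the vector $(\phi_a(\sigma_i))_{i\le n}$. Define
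\[ \mathsf M(G)=-\mathsf H-\frac{b_0}n\one\one^\top,\qquad
f(G)=\frac14\max\{\langle\mathsf M(G),X\rangle:X\succeq0,\ X_{ii}\le1\}. \]
One edit changes $\langle\mathsf M,X\rangle$ by at most $2|t|+2t^2\le4$, so $f$ is $1$-Lipschitz.

\emph{An upper bound on $\mathsf M$.} We show that with high probability under $\P$,
\begin{equation}\label{eq:psd}
\mathsf M(G)\preceq\frac1n\sum_{a\ge1}b_a\phi_a\phi_a^\top+o(1)I .
\end{equation}
Let $\mathsf N$ be the non-backtracking matrix. The Ihara--Bass formula \cite{Bas92} states that $\det(I-s\mathsf N)=(1-s^2)^{|E|-n}\det\mathsf H(s)$. Since $\mathsf H(0)=I$, each negative eigenvalue of $\mathsf H(t)$ passes through zero at some $s$ between $0$ and $t$. At such an $s$ the determinant vanishes to order at least $\dim\ker\mathsf H(s)$. By Theorem \ref{thm:blm}, $\mathsf H$ therefore has at most $|\Ac|$ negative eigenvalues, with high probability.

Let $A^{(j)}$ count non-backtracking walks of length $j$. For $a\in\Ac$ and $R\ge3$ put
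\[ \xi_j=(A^{(j)}-\mu_aA^{(j-1)})\phi_a,\qquad v_a=\phi_a+\sum_{j=1}^Rt^j\xi_j . \]
We have $A^2=A^{(2)}+\Deg$, and $AA^{(j)}=A^{(j+1)}+(\Deg-I)A^{(j-1)}$ for $j\ge2$. These identities give
\begin{equation}\label{eq:Hv}
\mathsf Hv_a=-b_a\phi_a-t^{R+1}\xi_{R+1}+t^{R+2}(\Deg-I)\xi_R .
\end{equation}
Consider the limiting tree, now with $d=c$. Given the generations up to $j-1$, the root value $\xi_j(o)$ is a centred compound Poisson variable with rate $c^jW_{j-1}$ and bounded jumps. So the $\xi_j(o)$ are martingale differences, and $\E\xi_j(o)^4\le Cc^{2j}$. By local convergence, with high probability,
\begin{gather*}
\|v_a\|_2^2\le Cn/\epsilon,\qquad v_a^\top\phi_b=n\one\{a=b\}+o(n),\\
\|\mathsf Hv_a+b_a\phi_a\|_2^2\le C(1-\epsilon/2)^Rn .
\end{gather*}
Let $V$ have columns $v_a$, $a\in\Ac$. Then $V^\top\mathsf HV/n$ tends to $-\mathrm{diag}(b_a)$ as $n\to\infty$ and then $R\to\infty$. So $\mathsf H$ is negative definite on the range of $V$. By the eigenvalue count, it is nonnegative on the $\mathsf H$-orthogonal complement of this range. Equivalently,
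\[ \mathsf H\succeq\mathsf HV(V^\top\mathsf HV)^{-1}V^\top\mathsf H . \]
For large $R$ and $n$, the right side is arbitrarily close to $-n^{-1}\sum_{a\in\Ac}b_a\phi_a\phi_a^\top$ in operator norm. This proves \eqref{eq:psd}. Under $\Q$ the same argument, with $\Ac\cap\{0\}$ in place of $\Ac$, gives $\mathsf M\preceq o(1)I$. Hence $f=o(n)$ under $\Q$.

\emph{A bounded test vector.} Let $v=v_1$, with $R$ sufficiently large in terms of $\epsilon$. For $|\lambda|\le1$, the conditional expectation of $e^{\lambda\xi_j(o)}$ is at most $\exp(C\lambda^2c^jW_{j-1})$. The exponential supermartingale and Cauchy--Schwarz then give, for $|\lambda|\le1/2$,
\[ \E e^{\lambda v(o)}\le C\Big(\E\exp\Big(C\lambda^2\sum_{j\ge1}(1-\epsilon/2)^jW_{j-1}\Big)\Big)^{1/2}. \]
By Jensen's inequality and \eqref{eq:W}, this is at most $C$ for $|\lambda|\le\sqrt\epsilon/C$. Let $\bar v$ be $v$ with its entries clipped to $[-L,L]$, where $L=C\epsilon^{-1/2}\log(1/\epsilon)$, and let $e=v-\bar v$. If the constant in $L$ is large, then $\E e(o)^4\le\epsilon^{12}$. So with high probability
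\begin{gather*}
|e^\top\mathsf Hv|\le C\epsilon^3n,\qquad|\one^\top\bar v|\le C\epsilon^3n,\\
|e^\top\mathsf He|\le\sum_i(1+2\deg i)\,e_i^2\le C\epsilon^6n .
\end{gather*}
By \eqref{eq:Hv}, $v^\top\mathsf Hv=-b_1n+O(\epsilon^3n)$. Therefore $\bar v^\top\mathsf M\bar v\ge b_1n/2$. Taking $X=\bar v\bar v^\top/L^2$ gives $f(G)\ge b_1n/(8L^2)\ge\rho n$. This proves the first part.

\emph{Recovery.} On input $H$, find an optimal $X$ for $f(H)$; an additive error $o(n)$ is harmless. Find a top unit eigenvector $u$ of $X^{1/2}\mathsf M(H)X^{1/2}$, and return $x=X^{1/2}u$.

Let $\rho'=\rho/(8q)$. Then $\langle\mathsf M(G),X\rangle\ge4\rho n-8\rho'n$. By \eqref{eq:psd}, the matrix $X^{1/2}(\mathsf M(G)-o(1)I)X^{1/2}$ has at most $q$ positive eigenvalues. So its top eigenvalue is at least $(4\rho-8\rho'-o(1))n/q$. Since $X_{ii}\le1$, the matrix $X^{1/2}$ maps unit vectors into $[-1,1]^n$, where the quadratic forms of $\mathsf M(G)$ and $\mathsf M(H)$ differ by at most $4\rho'n$. It follows that
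\[ x^\top\mathsf M(G)x\ge(4\rho/q-16\rho'-o(1))n\ge\rho n/q . \]
Now \eqref{eq:psd} and $b_a\le\epsilon$ give $\sum_{i,j}x_ix_j\Theta_{ij}=\sum_{a\ge1}(x^\top\phi_a)^2\ge\rho n^2/(2q\epsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:it}]
Let $f(G)$ be the largest number of edges inside the parts of a partition into $q$ parts of sizes as equal as possible. This statistic is $1$-Lipschitz. Under $\P$, rebalancing the planted partition gives $f\ge(1+(q-1)\theta)cn/(2q)-o(n)$ with high probability.

Let $h(u)=(1+u)\log(1+u)-u$. As $q\to\infty$ we have $h((q-1)\theta)\sim\theta q\log q$. Since $\theta<1/2$, for large $q$ there is $0<u<(q-1)\theta$ with $\theta^{-2}h(u)>2q\log q$. Under $\Q$, a fixed partition contains more than $(1+u)cn/(2q)$ edges with probability at most $\exp(-cnh(u)/(2q))$. As $c\ge\theta^{-2}$, a union bound over $q^n$ partitions gives $f\le(1+u)cn/(2q)$ with high probability. The gap between the two bounds is at least $3\rho_0n$ for some $\rho_0>0$ depending only on $q$ and $\theta$. Threshold $f$ at the midpoint.
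\end{proof}

\section{Concluding remarks}
Theorems \ref{thm:ub} and \ref{thm:lb} differ by a factor $\log^2(1/\epsilon)$. In the algorithm this factor comes from the tails of the test vector. Our adversary spreads its edits over typical vertices, and we expect that it could do somewhat better by concentrating on those where $|y_i|$ is unusually large.

It would be interesting to replace the low-degree evidence by a reduction from detection below the Kesten--Stigum threshold. Our construction uses the labels to compute $y$, so it does not give one. Note also that the bound on $\E[\Theta_{12}f(\Gt)]$ is normalized by the second moment of $f$ under $\Q$. The low-degree estimation error of \cite{SW22} uses the second moment under the planted law, and we have not bounded that quantity.

The edits in Theorem \ref{thm:ub} touch $O(\epsilon^2n)$ vertices, so the theorem also applies to the node corruptions of \cite{DdHS23}. Finally, the inequality $N\le\mathcal U(1)+o(1)$ used very little about $y$: only that it is bounded and is found by exploring a bounded number of vertices. For any such perturbation of a block model below the threshold, the same argument reduces the low-degree bound to a second moment at small overlap. This may be useful for other planted models whose edges are dependent given the labels.

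\begin{thebibliography}{BBKMW21}

\bibitem[BBKMW21]{BBKMW21} A.~S. Bandeira, J.~Banks, D.~Kunisky, C.~Moore and A.~S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. \emph{COLT}, 2021.

\bibitem[BEH+22]{BEH+22} A.~S. Bandeira, A.~El Alaoui, S.~B. Hopkins, T.~Schramm, A.~S. Wein and I.~Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.

\bibitem[BMR21]{BMR21} J.~Banks, S.~Mohanty and P.~Raghavendra. Local statistics, semidefinite programming, and community detection. \emph{SODA}, 2021.

\bibitem[BMNN16]{BMNN16} J.~Banks, C.~Moore, J.~Neeman and P.~Netrapalli. Information-theoretic thresholds for community detection in sparse networks. \emph{COLT}, 2016.

\bibitem[Bas92]{Bas92} H.~Bass. The Ihara--Selberg zeta function of a tree lattice. \emph{Internat. J. Math.} 3, 1992.

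\bibitem[BR11]{BR11} B.~Bollob\'as and O.~Riordan. Sparse graphs: metrics and random models. \emph{Random Structures Algorithms} 39, 2011.

\bibitem[BLM18]{BLM18} C.~Bordenave, M.~Lelarge and L.~Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46, 2018.

\bibitem[DKMZ11]{DKMZ11} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84, 2011.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem[DdHS23]{DdHS23} J.~Ding, T.~d'Orsi, Y.~Hua and D.~Steurer. Reaching Kesten--Stigum threshold in the stochastic block model under node corruptions. arXiv:2305.10227.

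\bibitem[DdNS22]{DdNS22} J.~Ding, T.~d'Orsi, R.~Nasser and D.~Steurer. Robust recovery for stochastic block models. arXiv:2111.08568.

\bibitem[DM26]{DM26} D.~Dong and T.~McKenzie. Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802.

\bibitem[FM17]{FM17} Z.~Fan and A.~Montanari. How well do local algorithms solve semidefinite programs? \emph{STOC}, 2017.

\bibitem[Gri75]{Gri75} D.~Griffeath. A maximal coupling for Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 31, 1975.

\bibitem[Hir19]{Hir19} J.~Hirst. Optimal couplings between sparse block models. arXiv:1910.05442.

\bibitem[HHMRS26]{HHMRS26} S.~B. Hopkins, Y.~Hua, S.~Mohanty, A.~Rajaraman and D.~Steurer. Optimal robust community detection. arXiv:2611.25157.

\bibitem[HS17]{HS17} S.~B. Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.

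\bibitem[KWB19]{KWB19} D.~Kunisky, A.~S. Wein and A.~S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[MRW24]{MRW24} S.~Mohanty, P.~Raghavendra and D.~X. Wu. Robust recovery for stochastic block models, simplified and generalized. \emph{STOC}, 2024.

\bibitem[MPW16]{MPW16} A.~Moitra, W.~Perry and A.~S. Wein. How robust are reconstruction thresholds for community detection? \emph{STOC}, 2016.

\bibitem[SKZ14]{SKZ14} A.~Saade, F.~Krzakala and L.~Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. \emph{NeurIPS}, 2014.

\bibitem[SW22]{SW22} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.

\end{thebibliography}

\end{document}
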